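# Beyond FLIP: Sharp Privacy-Utility Rates for Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** All-pass filtering has been proposed as a way to protect a time series without disturbing its autocovariances. We determine, up to constant factors, how much better any mechanism can do. The data are stationary and Gaussian with well-conditioned spectra, and the attacker's auxiliary series leaves a residual spectrum of order $\sigma^2$. Privacy is the fraction of the attacker's mean squared error that survives publication. Utility loss is the root mean square $\ell^2$ error $\eta$ in the full sequence of sample autocovariances. For samples of length $T$ at least a constant times $\sigma^{-2}$, the best possible privacy has order $\min\{1,\sigma+(\eta/\sigma)^{2/3}\}$. Independent noise attains only $\min\{1,(\eta/\sigma)^2\}$, and data-independent all-pass filters attain only $\min\{1,\eta/\sigma\}$ when $\eta\ge T^{-1/2}$. The attack and the matching mechanisms are explicit. The main tool is a sharp count of the small singular values of the derivative of the autocovariance map at a Gaussian vector.

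## 1 Introduction

An agency that publishes a sensitive time series would like users to find the same serial dependence in the published values as in the confidential ones. McElroy, Roy and Hore [10] propose to achieve this with an all-pass filter. They assess the result by Linear Incremental Privacy (LIP), and call the implemented mechanism FLIP. In their framework the two goals do not conflict: whatever the residual spectrum left by the attacker's auxiliary series, some filter has both perfect LIP and perfect second-order utility. The multivariate extension [7] observes that practitioners care about the *sample* autocovariances, and calls their preservation at all lags feasible second-order utility.

In both papers, the attack on the value at time $t$ uses only the published value at time $t$. An attacker can, however, read the whole release. That leaked values can be used to learn and undo a structured perturbation was noted in [12]. Rates for estimating a spectral density under local differential privacy are studied in [4, 8], where the target is a population quantity and the attacker's side information is not a parameter. Ratios of mean squared errors are used to measure privacy in [1].

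Recovering a sequence from its autocovariances is the problem of one-dimensional Fourier phase retrieval. Its solutions are classically known to differ by reflecting zeros of a polynomial in the unit circle; see [3]. The derivative of the autocovariance map appears in Wilson's algorithm for spectral factorization [16]. In [5], the authors derive the best linear estimator for phase retrieval from an initial guess and express its error as a matrix trace. Our attack is a ridge version of that estimator. The difficulty is to find the size of the trace, and to show that no nonlinear attack has an error of smaller order. Both questions involve the zeros of Gaussian polynomials near the unit circle, whose distribution for independent coefficients is described in [11, 13].

To our knowledge, none of this work determines how much privacy is compatible with accurate sample autocovariances. We answer that question for the Gaussian model of Section 2. With $\sigma$, $\eta$ and $T$ as in the abstract, the answers are as follows.

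| Class of mechanisms | Order of the best privacy |
|---|---|
| Addition of independent noise | $\min\{1,(\eta/\sigma)^2\}$ |
| Data-independent all-pass filters (for $\eta\ge T^{-1/2}$) | $\min\{1,\eta/\sigma\}$ |
| All mechanisms | $\min\{1,\ \sigma+(\eta/\sigma)^{2/3}\}$ |

All-pass filtering thus improves on noise addition, as argued in [10], and can itself be improved by a further power of $\eta/\sigma$. Nothing improves on the last line. In particular, exact preservation of the sample autocovariances always lets the attacker reduce the mean squared error per observation from order $\sigma^2$ to order $\sigma^3$, and a suitable release prevents any further reduction in order.

## 2 A Privacy-Utility Frontier for Time Series

Let $\{X_t\}$ be the sensitive series and $\{Z_t\}$ the auxiliary series, which may be multivariate. The attacker knows their joint law, the mechanism, and the entire path $\mathcal Z=\{Z_t\}$. Write
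$$X_t=m_t+W_t,\qquad m_t=E[X_t\mid\mathcal Z],$$
and let $f_X$ and $f_{X|Z}$ be the spectral densities of $\{X_t\}$ and $\{W_t\}$. We set $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f$, with the normalization $\operatorname{Var}X_t=\langle f_X\rangle$.

**Assumption G.** The process $\{X_t,Z_t\}$ is centered, stationary and Gaussian. For some $\kappa\ge1$ and $0<\sigma\le1$, at all frequencies,
$$\kappa^{-1}\le f_X-f_{X|Z}\le f_X\le\kappa,\qquad \kappa^{-1}\sigma^2\le f_{X|Z}\le\kappa\sigma^2 .$$

The sample is $X=(X_0,\dots,X_n)^\top$, where $n=T-1$, and the vectors $m$ and $W$ are defined likewise. We put $\Sigma=\operatorname{Var}X$ and $\Gamma=\operatorname{Var}W$. Euclidean and Hilbert–Schmidt norms are written $\|\cdot\|$ and $\|\cdot\|_{HS}$, and
$$\operatorname{mmse}(X\mid V)=E\|X-E[X\mid V]\|^2 .$$
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\kappa$. The constant $T_0\ge 1$ also depends only on $\kappa$.

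### 2.1 Privacy and utility of a finite release

A *release* is any random vector $Y\in\mathbb R^T$ defined jointly with the data. It may depend on $\{X_t\}$, on $\mathcal Z$ and on secret randomness. Sample autocovariances are $\hat\gamma_x(k)=T^{-1}\sum_{t=0}^{n-|k|}x_tx_{t+|k|}$.

**Definition.** The *privacy* and the *distortion* of a release are
$$\mathcal P(Y)=\frac{\operatorname{mmse}(X\mid Y,\mathcal Z)}{\operatorname{mmse}(X\mid\mathcal Z)},\qquad \mathcal D(Y)=E\sum_{|k|\le n}\big(\hat\gamma_Y(k)-\hat\gamma_X(k)\big)^2 .$$

We have $0\le\mathcal P\le1$, and the denominator has order $\sigma^2T$. LIP is the same ratio for an attacker who must estimate $X_t$ linearly from $\mathcal Z$ and the single value $Y_t$.

By Parseval's identity, $\mathcal D$ is the mean integrated squared difference of the two periodograms. The condition $\mathcal D=0$ is the feasible second-order utility of [7, Section 4.1]. It is stronger than agreement at the Fourier frequencies only, which is what phase-randomized surrogates [14] provide.

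### 2.2 The frontier over all mechanisms

**Theorem 1.** *Suppose Assumption G holds and $T\ge T_0\sigma^{-2}$. For every $\eta\ge0$,*
$$\sup\{\mathcal P(Y):\mathcal D(Y)\le\eta^2\}\asymp\min\{1,\ \sigma+(\eta/\sigma)^{2/3}\}.$$
*This order is attained by mechanisms that do not use the values of the auxiliary series.*

To explain the exponents, identify $x\in\mathbb R^T$ with the polynomial $x(z)=\sum_{t=0}^nx_tz^t$, and let $x^*(z)=z^nx(1/z)$. The norm of a polynomial is that of its coefficient vector. Define
$$A(x)=T^{-1/2}xx^*,\qquad J_xd=T^{-1/2}(xd^*+x^*d).$$
Both lie in the $T$-dimensional space of palindromic polynomials, those with $r(z)=z^{2n}r(1/z)$. The coefficients of $A(x)$ are the numbers $\sqrt T\,\hat\gamma_x(k)$. Hence
$$\mathcal D(Y)=T^{-1}E\|A(Y)-A(X)\|^2,\qquad A(x+d)=A(x)+J_xd+A(d).\tag{1}$$

An accurate release therefore discloses $J_mW$, up to an error of order $\sigma^2$ per coordinate from $A(W)$ and an error due to the distortion. The residual can hide only in directions where $J_m$ is nearly singular. The next result counts those directions. Upper bounds of this type for random operators are known as Wegner estimates [15].

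**Theorem 2.** *Let $\xi\in\mathbb R^T$ be centered Gaussian with $\kappa^{-1}I\preceq\operatorname{Var}\xi\preceq\kappa I$. Let $\mathcal N(\theta)$ be the number of singular values of $J_\xi$ that are at most $\theta$. Then*
$$E\mathcal N(\theta)\lesssim\theta T\quad\text{for }\theta\ge T^{-1/2},\qquad\quad E\mathcal N(\theta)\gtrsim\theta T\quad\text{for }(T_0/T)^{1/2}\le\theta\le1 .$$

Informally, directions with singular value below $\sigma$ are masked by $A(W)$ at no cost, which gives the term $\sigma$ in Theorem 1. Erasing $W$ in the weakest $\theta T$ directions costs distortion $\sigma^2\theta^3$, which gives the term $(\eta/\sigma)^{2/3}$.

### 2.3 Noise addition and all-pass filtering

A *noise mechanism* releases $Y=X+N$, where $N$ has any law and is independent of $\{X_t,Z_t\}$.

An *all-pass mechanism* releases $Y_t=\Psi(B)X_t=\sum_{k\in\mathbb Z}\psi_kX_{t-k}$ for $0\le t\le n$. Here $B$ is the backshift operator, the $\psi_k$ are real, and $|\Psi|=1$ on the unit circle. The filter may be random and secret, but it is independent of $\{X_t,Z_t\}$. Its law may depend on $T$, $\eta$ and the spectra. Put
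$$\ell(\Psi)=\sum_k\psi_k^2\min\{1,|k|/T\}.$$

**Theorem 3.** *Suppose Assumption G holds and $T\ge T_0\sigma^{-2}$.*

*(a) For every $\eta\ge0$, the supremum of $\mathcal P$ over noise mechanisms with $\mathcal D\le\eta^2$ has order $\min\{1,(\eta/\sigma)^2\}$.*

*(b) Every all-pass mechanism satisfies*
$$\mathcal D\lesssim E\ell(\Psi)\lesssim\mathcal D+T^{-1},\qquad \mathcal P\lesssim\sigma^{-1}\sqrt{E\ell(\Psi)}+T^{-1}.\tag{2}$$
*For $\eta\ge T^{-1/2}$, the supremum of $\mathcal P$ over all-pass mechanisms with $\mathcal D\le\eta^2$ has order $\min\{1,\eta/\sigma\}$.*

**Remark (LIP and the whole release).** If the law of $\Psi$ is fixed, then $E\ell(\Psi)\to0$ as $T\to\infty$ by dominated convergence, so $\mathcal P\to0$. Under Assumption G this applies to the $\delta$-LIP filters that [10] builds from the true spectrum, including those with LIP equal to one. The implemented FLIP procedure also uses estimated spectra, truncation and forecast extension. It is covered by the upper bound in Theorem 1, but not by Theorem 3.

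### 2.4 Preserving a limited number of lags

For $0\le H\le n$, let $\mathcal D_H$ be the distortion restricted to lags $|k|\le H$. When the residual is white, we can also identify the leading constant.

**Corollary 4.** *Suppose Assumption G holds with $f_{X|Z}\equiv\sigma^2$, and $T\ge T_0\sigma^{-2}$. Every release with $\mathcal D_H\le\eta^2$ satisfies*
$$\mathcal P(Y)\le1-\frac{H+1}{T}+O\big(\sigma+(\eta/\sigma)^{2/3}\big).$$
*An agency that observes $\mathcal Z$ can attain $\mathcal P=1-(H+1)/T$ with $\mathcal D_H\le12\sigma^4$.*

All proofs are in the Appendix.

## 3 Implementation of the Mechanisms and the Attack

### 3.1 The Reflection Mechanism

This mechanism has zero distortion and uses the classical ambiguities of phase retrieval [3].

1. Compute the $2n$ zeros of $A(X)$. Almost surely they are distinct. They form groups $\{\zeta,\bar\zeta,1/\zeta,1/\bar\zeta\}$ with $|\zeta|<1$, of size two when $\zeta$ is real.
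2. In each group, toss a fair coin to retain either the zeros inside the unit circle or those outside it.
3. Release the real polynomial $Y$ with the retained zeros, scaled so that $\|Y\|=\|X\|$ and given a random sign.

Then $A(Y)=A(X)$. Thus $Y(z)/X(z)$ is again an all-pass filter, but one adapted to the sample.

The release is a function of $A(X)$ and independent coins, while every release with $\mathcal D=0$ discloses $A(X)$. So at $\eta=0$ the reflection mechanism is exactly optimal, for all auxiliary series at once. Theorem 1 shows that its privacy has order $\sigma$.

### 3.2 The Projection Mechanism

This mechanism uses $\Sigma$, $\sigma$ and a threshold $\theta\in[\sigma,1]$.

1. Simulate auxiliary data $\tilde Z=X+\sigma\varepsilon$, where $\varepsilon$ is an independent standard Gaussian vector.
2. Compute $\tilde m=E[X\mid\tilde Z]=\Sigma(\Sigma+\sigma^2I)^{-1}\tilde Z$.
3. Let $\Pi$ be the orthogonal projection onto the span of the right singular vectors of $J_{\tilde m}$ with singular values at most $\theta$.
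4. Release $Y=X-\Pi(X-\tilde m)$.

The Appendix shows that $\mathcal P\gtrsim\theta$ and $\mathcal D\lesssim\sigma^2\theta^3$.

### 3.3 The Attack

The attacker sets $\theta=\sigma+(\eta/\sigma)^{2/3}$ and estimates $X$ by
$$m+(J_m^\top J_m+\theta^2I)^{-1}J_m^\top\big(A(Y)-A(m)-EA(W)\big).\tag{3}$$
This is a single ridge regression, in the spirit of [5]. It needs no information about the mechanism beyond the bound $\eta$.

## 4 Illustrations

These examples are analytic consequences of the results above.

**Example 1. Perfect LIP with vanishing privacy.** Let $(X_t,Z_t)$ be independent over time, with standard normal marginals and correlation $\varrho$, where $1/2\le\varrho^2<1$. In the jointly Gaussian case, Assumption G holds with $\kappa=2$ and $\sigma^2=1-\varrho^2$.

The all-pass release $Y_t=X_{t+1}$ has LIP equal to one. It publishes every sample value except $X_0$, so $\mathcal P=1/T$. The reflection mechanism has no distortion, and its privacy stays of order $\sqrt{1-\varrho^2}$ as $T\to\infty$.

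**Example 2. A common distortion budget.** Take $\eta=\sigma^2$ and $T\ge T_0\sigma^{-4}$. The best privacy has order $\sigma^2$ for noise mechanisms, $\sigma$ for all-pass mechanisms, and $\sigma^{2/3}$ over all mechanisms.

**Example 3. A quarter of the lags.** The workforce examples in [10] use $T=100$ and $H=24$. Keep the ratio $(H+1)/T=1/4$ in the model of Example 1, and let $\sigma\to0$ and $\eta/\sigma\to0$ with $T\ge T_0\sigma^{-2}$. By Corollary 4, every release with $\mathcal D_H\le\eta^2$ has privacy at most $3/4+o(1)$.

## 5 Conclusion

For Gaussian series satisfying Assumption G and samples of length at least $T_0\sigma^{-2}$, we have shown that:

- exact preservation of all sample autocovariances permits privacy of order $\sigma$ and no more;
- a distortion budget $\eta\le\sigma$ raises this to order $\sigma+(\eta/\sigma)^{2/3}$;
- for $T^{-1/2}\le\eta\le\sigma$, independent noise and data-independent all-pass filters reach only the orders $(\eta/\sigma)^2$ and $\eta/\sigma$.

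The constants have not been computed, so the results do not give numerical guarantees for short series. Privacy here is an average squared error and does not imply differential privacy. Non-Gaussian data, and the joint release of several series with their cross-covariances, are not treated.

## Appendix A.

**Conventions.** Under Assumption G, the eigenvalues of $\Sigma$, $\operatorname{Var}m$ and $\sigma^{-2}\Gamma$ lie in $[\kappa^{-1},\kappa]$. Inequality (8) and Lemma 4 below use only these bounds, Gaussianity, and the facts that $m$ is $\mathcal Z$-measurable and $W$ is independent of $\mathcal Z$. They do not use stationarity.

To prove a lower bound on $\mathcal P$ for a mechanism that ignores $\mathcal Z$, we may assume $\sigma\le\sigma_0$ for a small constant $\sigma_0$. Indeed, if $\sigma>\sigma_0$, give the attacker the extra series $X_t+\sigma_0\varepsilon_t$, with $\{\varepsilon_t\}$ independent standard Gaussian white noise. The residual spectrum becomes
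$$(f_{X|Z}^{-1}+\sigma_0^{-2})^{-1}\in[\sigma_0^2/(\kappa+1),\,\sigma_0^2].$$
So Assumption G holds with $(\kappa+1,\sigma_0)$. The attacker's error can only decrease, and the claimed rates change by constant factors.

### Preliminary lemmas

**Lemma 1.** *For every $x\in\mathbb R^T$ we have $2\|x\|^2\le\|J_x\|_{HS}^2\le4\|x\|^2$. If $w$ is centered Gaussian with covariance $V\preceq vI$, and $\Pi$ is an orthogonal projection of rank $k$, then*
$$\operatorname{Var}A(w)\preceq2v^2I,\qquad E\|A(w)-A(w-\Pi w)\|^2\le12v^2k .$$

*Proof.* Summing $\|J_xz^t\|^2$ over $0\le t\le n$ gives
$$\|J_x\|_{HS}^2=2\|x\|^2+\frac2T\Big[\Big(\sum_{t\text{ even}}x_t\Big)^2+\Big(\sum_{t\text{ odd}}x_t\Big)^2\Big],$$
which proves the first claim.

For palindromic $r$ we have $r^\top A(w)=w^\top Q_rw$, where $Q_r=T^{-1/2}(r_{n+s-t})_{s,t}$ is symmetric, $\|Q_r\|_{HS}\le\|r\|$ and $2Q_rx=J_x^\top r$. The variance of this quadratic form is $2\|V^{1/2}Q_rV^{1/2}\|_{HS}^2\le2v^2\|r\|^2$.

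For symmetric $Q$, put $Q^\Pi=Q-(I-\Pi)Q(I-\Pi)$, so that $\|Q^\Pi\|_{HS}\le2\|Q\Pi\|_{HS}$. The component of $A(w)-A(w-\Pi w)$ along a unit vector $r$ is $w^\top Q_r^\Pi w$. By the first claim, $\sum_r\|Q_r\Pi\|_{HS}^2\le k$ when $r$ runs over an orthonormal basis. So the total variance is at most $8v^2k$. The mean along $r$ is $\operatorname{tr}(Q_rV^\Pi)\le2v\sqrt k$, so the mean vector has squared norm at most $4v^2k$. ∎

Let $\xi$ be as in Theorem 2. Almost surely $\xi\xi^*$ has $2n$ distinct nonzero zeros, none on the unit circle. For $\zeta=\rho e^{i\lambda}$ with $1/2\le\rho<1$, put
$$y=T(1-\rho),\qquad h=(1+y)/T,\qquad\mu=\min\{1,y\}.$$
Note that $\sum_{t=0}^n\rho^{2t}\asymp1/h$. Write $D(\zeta,r)$ for a closed disc. When $\xi(\zeta)=0$, define
$$\alpha=\frac{h^{1/2}\xi^*(\zeta)}{\mu},\qquad \nu=h^{3/2}|\xi'(\zeta)|,\qquad S=h^{1/2}\sup_{D(\zeta,h/2)}|\xi|,\qquad U=\Big(\frac hT\Big)^{1/2}\Big\|\frac{\xi}{z-\zeta}\Big\|.$$
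Cauchy's estimate gives $\nu\le2S$. Let $P_\zeta$ and $E_\zeta$ refer to the Gaussian law of $\xi$ conditioned on $\xi(\zeta)=0$. This law is centered, with covariance at most $\kappa I$.

**Lemma 2.** *There is an absolute constant $C_0$ such that the following hold whenever $|\sin\lambda|\ge C_0h$.*

1. *The density $p_\zeta$ of $\xi(\zeta)$ on $\mathbb C$ satisfies $p_\zeta(0)\asymp h$.*
2. *Under $P_\zeta$, the density of $\alpha$ on $\mathbb C$ is $O(1)$.*
3. *Under $P_\zeta$, each fixed moment of $S$ and of $U$ is $O(1)$.*

*Proof.* For $a,b\in\mathbb C$, put $q_t=a\rho^t+be^{-in\lambda}\rho^{n-t}$. Then
$$\operatorname{Var}\operatorname{Re}\big(a\xi(\zeta)+b\overline{\xi^*(\zeta)}\big)\asymp\sum_t(\operatorname{Re}e^{it\lambda}q_t)^2=\tfrac12\|q\|^2+\tfrac12\operatorname{Re}\sum_te^{2it\lambda}q_t^2.\tag{4}$$
Write $q=a_+q^++a_-q^-$, where $q_t^\pm=\rho^t\pm\rho^{n-t}$ and $a_\pm=(a\pm be^{-in\lambda})/2$. The vectors $q^\pm$ are orthogonal, and $\|q^+\|^2\gtrsim1/h$. For $t\le n/4$ we have $q_t^-\ge\rho^t(1-\rho^{n/2})\gtrsim\mu\rho^t$, so $\|q^-\|^2\gtrsim\mu^2/h$. Hence
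$$\|q\|^2\gtrsim h^{-1}(|a_+|+\mu|a_-|)^2 .$$

The supremum and total variation of $q^+$ are $O(1)$. Those of $q^-$ are $O(\mu)$, since $q^-$ is monotone with end values $\pm(1-\rho^n)$. Summation by parts therefore bounds the last sum in (4) by an absolute constant times $h\|q\|^2/|\sin\lambda|$.

For large $C_0$, the variance in (4) thus has order $\|q\|^2$. Taking $b=0$ proves part 1. In general, the real covariance matrix of $(\xi(\zeta),\xi^*(\zeta))$ has smallest eigenvalue $\gtrsim\mu^2/h$. The same holds for its Schur complement, which proves part 2.

On the circle $|z-\zeta|=3h/4$ we have $|z|\le1+1/T$, and also $1-|z|\ge h/8$ if $y\ge7$. Hence $E_\zeta|\xi(z)|^2\lesssim1/h$ on this circle, and Cauchy's formula gives $E_\zeta S^2\lesssim1$. The coefficient of $z^j$ in $\xi/(z-\zeta)$ is $\sum_{t>j}\xi_t\zeta^{t-j-1}$, whose second moment is $O(1/h)$. So $E_\zeta U^2\lesssim1$. Part 3 follows from the equivalence of moments of seminorms of a Gaussian vector. ∎

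We use the weighted Kac–Rice formula [2, Chapter 6]. For $F\ge0$, the expected sum of $F(\zeta,\xi)$ over the zeros of $\xi$ in a Borel set $\Omega$ of nonreal points equals $\int_\Omega E_\zeta[|\xi'(\zeta)|^2F]\,p_\zeta(0)\,d^2\zeta$. Where Lemma 2 applies, this becomes
$$E\sum_{\zeta\in\Omega,\ \xi(\zeta)=0}F(\zeta,\xi)\asymp\int_\Omega h^{-2}E_\zeta[\nu^2F]\,d^2\zeta.\tag{5}$$

The next lemma is a deterministic sampling inequality of Plancherel–Pólya type.

**Lemma 3.** *Let $0<\theta\le1$ and $\beta(p)=p^{-1}+(\theta p)^{1/4}$. To each zero $\zeta$ of $\xi$ with $\rho\ge1/2$ and $0<y\le1/\theta$, attach the weight $b_\zeta=h\,\beta(1+y)\,\nu/S$. Then every complex polynomial $r$ of degree at most $2n$ satisfies*
$$\sum_\zeta b_\zeta|r(\zeta)|^2\lesssim\|r\|^2 .$$

*Proof.* Let $\Lambda_\zeta$ be the number of zeros of $\xi$ in $D(\zeta,h/4)$. Jensen's formula for $\xi/(z-\zeta)$ on $D(\zeta,h/2)$ gives $\Lambda_\zeta\le2^{\Lambda_\zeta-1}\le2S/\nu$.

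Extend $h$ to the 1-Lipschitz function $h(z)=T^{-1}+(1-|z|)_+$, and let $D_\zeta=D(\zeta,h(\zeta)/10)$. If $D_\zeta$ and $D_\omega$ meet, then $h(\omega)\le\frac{11}9h(\zeta)$, so $|\zeta-\omega|<h(\zeta)/4$. It follows that $\sum_\zeta1_{D_\zeta}/\Lambda_\zeta\le1$ everywhere.

The mean value inequality on each $D_\zeta$ now gives
$$\sum_\zeta b_\zeta|r(\zeta)|^2\lesssim\int_{|z|\le1+1/T,\ Th(z)\le3/\theta}\frac{\beta(Th(z))}{h(z)}\,|r(z)|^2\,d^2z .$$
The mean of $|r|^2$ on each circle about the origin of radius at most $1+1/T$ is $O(\|r\|^2)$. So the integral is at most a constant times $\|r\|^2\big(\beta(1)+\int_1^{3/\theta}\beta(p)\,dp/p\big)$, which is $O(\|r\|^2)$. ∎

### Proof of the upper bound in Theorem 2

Since $\mathcal N\le T$, we may assume that $\theta$ is small. Put $\epsilon=1/(\theta T)\le\theta$ and
$$\Omega=\{\rho e^{i\lambda}:1-\epsilon\le\rho<1,\ |\sin\lambda|\ge2C_0\epsilon\}.$$
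On $\Omega$ we have $h\le2\epsilon$, so Lemma 2 applies. Call a zero $\zeta$ of $\xi$ *regular* if $\zeta\in\Omega$ or $1/\zeta\in\Omega$. The vector $\xi^*$ satisfies the same hypotheses as $\xi$, so it suffices to compute expectations for zeros inside the unit circle.

*Step 1. The expected number of irregular zeros is $O(\theta T)$.*

Any nonzero centered complex-valued Gaussian variable $G$ satisfies
$$E\log|G|=\tfrac12\log E|G|^2+O(1).$$
The upper bound is Jensen's inequality. The lower bound follows by keeping only the real or the imaginary part, whichever has the larger variance.

On both circles $|z|=1-\epsilon$ and $|z|=1-\epsilon/2$ we have $E|\xi(z)|^2\asymp1/\epsilon$. Jensen's formula between these circles bounds the expected number of zeros in $|z|\le1-\epsilon$ by $O(1/\epsilon)=O(\theta T)$.

The other irregular zeros in the unit disc lie in $D(\pm1,C_1\epsilon)$ for an absolute constant $C_1$. On $D(\pm1,2C_1\epsilon)$ we have $E|\xi(z)|^2\le\kappa Te^{4C_1\epsilon T}$, while $E\xi(\pm1)^2\ge T/\kappa$. Jensen's formula bounds their expected number by $O(\epsilon T)=O(1/\theta)$, and $1/\theta\le\theta T$.

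*Step 2. Inverting $J_\xi$ by interpolation.*

For a zero $\zeta\in\Omega$ of $\xi$, define $w_\zeta>0$ by
$$w_\zeta^2=\frac{T\,\|\xi/(z-\zeta)\|^2}{b_\zeta\,|\xi^*(\zeta)\xi'(\zeta)|^2}=\frac{(1+y)^2}{\beta(1+y)\,\mu^2}\cdot\frac{U^2S}{|\alpha|^2\nu^3}.$$
If instead $\omega=1/\zeta\in\Omega$, let $b_\omega$ and $w_\zeta$ be the corresponding quantities for the zero $\omega$ of $\xi^*$. Call a zero *good* if it is regular and $w_\zeta\le1/\theta$, and *bad* otherwise.

Extend $J_\xi$ linearly to complex $d$, which leaves its singular values unchanged. Suppose that $d_n=0$ and that $d$ vanishes at all bad zeros, and let $r=J_\xi d$. At a zero of $\xi$ we have $d(\zeta)=\sqrt T\,r(\zeta)/\xi^*(\zeta)$. Lagrange interpolation therefore gives
$$d=Rr,\qquad Rr:=\sum_{\zeta\text{ good}}\frac{\sqrt T\,r(\zeta)}{\xi^*(\zeta)\xi'(\zeta)}\cdot\frac{\xi}{z-\zeta}.$$

For $\zeta\in\Omega$, the summand is $b_\zeta^{1/2}r(\zeta)$ times a vector of norm $w_\zeta$. For $\omega=1/\zeta\in\Omega$ we have
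$$r(\zeta)=\zeta^{2n}r(\omega),\quad \xi^*(\zeta)=\zeta^n\xi(\omega),\quad \xi'(\zeta)=-\zeta^{n-2}(\xi^*)'(\omega),\quad \Big\|\frac{\xi}{z-\zeta}\Big\|=|\omega|\,\Big\|\frac{\xi^*}{z-\omega}\Big\|.$$
So in that case the summand is $b_\omega^{1/2}r(\omega)$ times a vector of norm $|\zeta|w_\zeta\le2w_\zeta$. Applying Lemma 3 to $\xi$ and to $\xi^*$ gives $\|R\|_{HS}^2\lesssim\sum_{\text{good}}w_\zeta^2$, where $R$ acts on palindromic polynomials.

There is a subspace of dimension at least $\mathcal N(\theta)-1-\#\{\text{bad zeros}\}$ on which both $\|J_\xi d\|\le\theta\|d\|$ and $RJ_\xi d=d$. Hence $R$ has at least that many singular values of size $1/\theta$ or more, and their number is at most $\theta^2\|R\|_{HS}^2$. Consequently
$$\mathcal N(\theta)\lesssim1+\#\{\text{irregular zeros}\}+\sum_{\zeta\text{ regular}}\min\{1,\theta^2w_\zeta^2\}.\tag{6}$$

*Step 3. The expectation of the last sum.*

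We use $\min\{1,s^2\}\le\min\{1,s^{4/3}\}$. The powers of $\nu$ cancel in $\nu^2w_\zeta^{4/3}$. Lemma 2 gives $E_\zeta|\alpha|^{-5/3}\lesssim1$, so Hölder's inequality gives $E_\zeta[U^{4/3}S^{2/3}|\alpha|^{-4/3}]\lesssim1$. Also $E_\zeta\nu^2\lesssim1$. Therefore
$$E_\zeta\big[\nu^2\min\{1,\theta^2w_\zeta^2\}\big]\lesssim\begin{cases}\min\{1,(\theta/y)^{4/3}\},&0<y\le1,\\ (\theta y)^{7/6},&1<y\le1/\theta.\end{cases}$$
Here we used $\beta(1+y)\ge1/2$ in the first range and $\beta(1+y)\ge(\theta y)^{1/4}$ in the second. By (5), the sum in (6) has expectation at most a constant times
$$T\int_0^1\min\{1,(\theta/y)^{4/3}\}\,dy+T\int_1^{1/\theta}y^{-2}(\theta y)^{7/6}\,dy\le10\,\theta T .$$
Together with Step 1, this proves the upper bound. ∎

Let $s_j$ be the singular values of $J_\xi$, and put $\mathcal R(\theta)=E\sum_j\theta^2/(s_j^2+\theta^2)$. Summing over dyadic ranges of $s_j$ gives, for $\theta\ge T^{-1/2}$ and $K\ge1$,
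$$\mathcal R(\theta)\lesssim\theta T,\qquad\mathcal R(\theta)\le E\mathcal N(K\theta)+O(\theta T/K).\tag{7}$$

### Proof of the upper bound in Theorem 1

Take $\xi=m$, and write $J=J_m$ and $M=(J^\top J+\theta^2I)^{-1}J^\top$ for $\theta>0$. By (1), the error of the estimator (3) is
$$-\theta^2(J^\top J+\theta^2I)^{-1}W+M\big(A(W)-EA(W)\big)+M\big(A(Y)-A(X)\big).$$
Since $J$ is independent of $W$, the first term has mean square at most $\kappa\sigma^2\mathcal R(\theta)$. By Lemma 1, the second has mean square at most
$$2\kappa^2\sigma^4E\|M\|_{HS}^2\le2\kappa^2\sigma^4\theta^{-2}\mathcal R(\theta).$$
The operator norm of $M$ is at most $1/(2\theta)$, which controls the third term however $Y$ depends on the data. Thus
$$\operatorname{mmse}(X\mid Y,\mathcal Z)\lesssim(\sigma^2+\sigma^4\theta^{-2})\,\mathcal R(\theta)+T\theta^{-2}\mathcal D(Y).\tag{8}$$
For $\theta=\sigma+(\eta/\sigma)^{2/3}$ we have $\theta\ge\sigma\ge T^{-1/2}$ and $\eta^2\le\sigma^2\theta^3$. By (7), the right side of (8) is $O(\sigma^2\theta T)$. Hence $\mathcal P\lesssim\theta$. ∎

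### Privacy at zero distortion

**Lemma 4.** *If $\sigma\le\sigma_0(\kappa)$ and $T\ge\sigma^{-2}$, then $\operatorname{mmse}(X\mid A(X),\mathcal Z)\gtrsim\sigma^3T$.*

*Proof.* We find order $\sigma T$ zeros whose side of the unit circle the attacker cannot determine. Each contributes order $\sigma^2$ to the error.

*Step 1. The posterior law.*

Let $\varphi$ be the $N(m,\Gamma)$ density. By the change of variables formula, the law $\mathsf p$ of $X$ given $(A(X),\mathcal Z)$ is carried by the finite set $\{x:A(x)=A(X)\}$, with
$$\mathsf p(x)\propto\varphi(x)/|\det J_x| .$$

If $x$ has zeros $\zeta_1,\dots,\zeta_n$, then
$$\det J_x=c_T\,x_n^T\prod_{i\le j}(1-\zeta_i\zeta_j),\qquad c_T\ne0.\tag{9}$$
This identity is classical (cf. [9]), and we include a proof. The ratio $\det J_x/x_n^T$ is a polynomial of degree at most $T$ in each $\zeta_i$. It vanishes when $\zeta_i\zeta_j=1$, since $x$ and $x^*$ then share a nonzero zero and $z^n$ is not in the range of $J_x$. The product in (9) is squarefree and has degree $T$ in each $\zeta_i$, so the two agree up to a constant. The constant is nonzero because $J_x$ is injective for $x=z^n$.

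If $x=(z-\zeta)(z-\bar\zeta)u$, define the reflected polynomial $x^\zeta=(1-\zeta z)(1-\bar\zeta z)u$, and put $\tilde\zeta=1/\bar\zeta$. Then $A(x^\zeta)=A(x)$. Direct expansion and (9) give
$$x^\zeta-x=(1-\rho^2)(1-z^2)u,\qquad\frac{|\det J_{x^\zeta}|}{|\det J_x|}=\frac{|u(\zeta)|^2}{\rho^{2n-4}|u(\tilde\zeta)|^2}.\tag{10}$$

*Step 2. Many zeros are typical.*

Take $\xi=X$ in Lemma 2, and let
$$\Omega_0=\{\rho e^{i\lambda}:\sigma\le y\le2\sigma,\ \pi/3\le\lambda\le2\pi/3\}.$$
This set has area of order $\sigma/T$, and $h\asymp1/T$ on it. Lemma 2 applies when $\sigma_0$ is small.

For $\zeta\in\Omega_0$ and any $x\in\mathbb R^T$, let $L_\zeta x=(1-z^2)u$, where $u$ is the quotient of $x$ on division by $(z-\zeta)(z-\bar\zeta)$. The quotient of a monomial has coefficients of the form $(\zeta^j-\bar\zeta^j)/(\zeta-\bar\zeta)$. So the entries of the matrix $L_\zeta$ are $O(1)$, and both $\|L_\zeta\|_{HS}$ and $\operatorname{tr}L_\zeta$ are $O(T)$.

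Under $P_\zeta$, the covariance of $X$ is $\Sigma^{1/2}(I-\Pi_2)\Sigma^{1/2}$ for a projection $\Pi_2$ of rank two. Hence $E_\zeta\|L_\zeta X\|^2\lesssim T^2$. Also $X^\top\Sigma^{-1}L_\zeta X$ has variance $O(T^2)$ and mean
$$\operatorname{tr}L_\zeta-\operatorname{tr}(\Sigma^{-1/2}L_\zeta\Sigma^{1/2}\Pi_2)=O(T).$$

Call a zero $\zeta\in\Omega_0$ of $x$ *typical* if
$$S\le K,\qquad|\alpha|\ge1/K,\qquad\|L_\zeta x\|\le KT,\qquad|x^\top\Sigma^{-1}L_\zeta x|\le KT .$$
By these moment bounds and Lemma 2, we can fix $K=K(\kappa)$ so that this event has $P_\zeta$-probability at least $1/2$.

At a typical zero, $|x(\tilde\zeta)|\ge|x^*(\zeta)|\gtrsim\sigma\sqrt T$. Since $|\tilde\zeta-\zeta|\asymp\sigma/T$ and $S\le K$, Taylor's formula with Cauchy's estimate gives
$$x(\tilde\zeta)=x'(\zeta)(\tilde\zeta-\zeta)+O(\sigma^2\sqrt T).$$
For small $\sigma_0$ it follows that $|x(\tilde\zeta)|\asymp|x'(\zeta)||\tilde\zeta-\zeta|$. Consequently $\nu\gtrsim1$ and $|u(\tilde\zeta)|\asymp|u(\zeta)|$. So the ratio of determinants in (10) is $O(1)$. By (5), the expected number of typical zeros of $X$ is $\gtrsim\sigma T$.

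*Step 3. Reflecting a typical zero often changes the posterior weight little.*

Let $\zeta$ be a typical zero of $X$, and put $\Delta=X^\zeta-X=(1-\rho^2)L_\zeta X$. Then $\|\Delta\|\lesssim\sigma$, and
$$\log\frac{\varphi(X^\zeta)}{\varphi(X)}=-\Delta^\top\Gamma^{-1}W-\tfrac12\Delta^\top\Gamma^{-1}\Delta .$$
The last term is $O(1)$. Given $X$, the vector $W$ is Gaussian with mean $\Gamma\Sigma^{-1}X$. So $\Delta^\top\Gamma^{-1}W$ has conditional median $\Delta^\top\Sigma^{-1}X=O(\sigma)$. With conditional probability at least $1/2$ we therefore have $\mathsf p(X^\zeta)\ge c_1\mathsf p(X)$, for a constant $c_1(\kappa)>0$.

Let $\mathcal I$ be the set of zeros of $A(X)$ in $\Omega_0$. For $\zeta\in\mathcal I$, let $G_\zeta$ be the set of $x$ in the support of $\mathsf p$ that have $\zeta$ as a typical zero and satisfy $\mathsf p(x^\zeta)\ge c_1\mathsf p(x)$. These sets are determined by $(A(X),\mathcal Z)$. We have
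$$E\sum_{\zeta\in\mathcal I}\mathsf p(G_\zeta)\gtrsim\sigma T,\qquad E|\mathcal I|\lesssim\sigma T.\tag{11}$$
The first bound is what we have just shown. The second is (5) applied to $X$ and to $X^*$.

*Step 4. Summing the contributions.*

This step is in the manner of Assouad's lemma. Let $X^\circ$ be a second draw from $\mathsf p$, conditionally independent of $X$. Then $E\|X-X^\circ\|^2=2\operatorname{mmse}(X\mid A(X),\mathcal Z)$.

Apply Lemma 3 with $\xi=X$, $\theta=1$ and $r=(X-X^\circ)^*$. If $X\in G_\zeta$ and $(X^\circ)^*(\zeta)=0$, then $b_\zeta\gtrsim1/T$ and $|r(\zeta)|^2=|X^*(\zeta)|^2\gtrsim\sigma^2T$. Hence
$$E\|X-X^\circ\|^2\gtrsim\sigma^2\,E\sum_{\zeta\in\mathcal I}\mathsf p(G_\zeta)\,\mathsf p\{x:x^*(\zeta)=0\}.$$
The map $x\mapsto x^\zeta$ sends $G_\zeta$ injectively into $\{x:x^*(\zeta)=0\}$, so the last factor is at least $c_1\mathsf p(G_\zeta)$. By Cauchy–Schwarz and (11),
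$$E\sum_{\zeta\in\mathcal I}\mathsf p(G_\zeta)^2\ge\frac{\big(E\sum_{\zeta\in\mathcal I}\mathsf p(G_\zeta)\big)^2}{E|\mathcal I|}\gtrsim\sigma T .$$
This proves the lemma. ∎

### Proof of the lower bound in Theorem 2

Let $T^{-1/2}\le\tau\le\sigma_0(\kappa+1)$. Consider the model $X=\xi+\tau\varepsilon$ with $\mathcal Z=\xi$, where $\varepsilon$ is an independent standard Gaussian vector. Let $Y$ be the reflection release.

Lemma 4 and (8), with $\sigma=\theta=\tau$, give $\tau^3T\lesssim\tau^2\mathcal R(\tau)$. By (7), $E\mathcal N(K\tau)\gtrsim\tau T$ for a sufficiently large constant $K\ge1/\sigma_0$. Put $\tau=\theta/K$ and take $T_0\ge K^2$. ∎

### Proof of the lower bound in Theorem 1

We may assume $\sigma\le\sigma_0$. By Lemma 4, the reflection mechanism has $\mathcal D=0$ and $\mathcal P\gtrsim\sigma$.

Now consider the projection mechanism with $\sigma\le\theta\le1$, and let $k$ be the rank of $\Pi$. The covariance $\Sigma^2(\Sigma+\sigma^2I)^{-1}$ of $\tilde m$ has eigenvalues of order one. So Theorem 2 gives $Ek\asymp\theta T$, provided $T_0$ is large enough.

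The vector $\tilde W=X-\tilde m$ is independent of $\tilde m$ and has covariance at most $\sigma^2I$. By (1),
$$A(X)-A(Y)=J_{\tilde m}\Pi\tilde W+\big[A(\tilde W)-A(\tilde W-\Pi\tilde W)\big].$$
Conditioning on $\tilde m$ and using Lemma 1,
$$\mathcal D\lesssim(\sigma^2\theta^2+\sigma^4)\,Ek/T\lesssim\sigma^2\theta^3 .$$

For privacy, reveal $\tilde Z$ to the attacker. Then $\Pi$ is known, and $Y$ is equivalent to $(I-\Pi)X$. Given $(\mathcal Z,\tilde Z)$, the vector $X$ is Gaussian with precision matrix
$$\Gamma^{-1}+\sigma^{-2}I\preceq(\kappa+1)\sigma^{-2}I .$$
Given $(I-\Pi)X$ as well, the precision of $\Pi X$ is the compression of this matrix to the range of $\Pi$. The attacker's error is therefore at least $\sigma^2Ek/(\kappa+1)$, and $\mathcal P\gtrsim\theta$.

Finally, set $\theta=a\min\{1,(\eta/\sigma)^{2/3}\}$ for a small constant $a=a(\kappa)$. If $\theta\ge\sigma$, the projection mechanism has $\mathcal D\le\eta^2$ and attains the claimed order. If $\theta<\sigma$, the reflection mechanism does. ∎

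### Proof of Theorem 3(a)

We have $A(X+N)-A(X)=J_NX+A(N)$, and $J_NX$ has mean zero given $N$. By Lemma 1,
$$T\mathcal D\ge\kappa^{-1}E\|J_N\|_{HS}^2\ge2\kappa^{-1}E\|N\|^2 .$$
Estimating $X$ by $Y$ itself gives $\mathcal P\lesssim\mathcal D/\sigma^2$.

Conversely, let $N$ be Gaussian white noise of variance $\tau^2\le\sigma^2$. Lemma 1 gives $\mathcal D\lesssim\tau^2$. The attacker's error is $\operatorname{tr}(\Gamma^{-1}+\tau^{-2}I)^{-1}\gtrsim\tau^2T$. Take $\tau$ to be a small multiple of $\min\{\eta,\sigma\}$. ∎

### Proof of Theorem 3(b)

*Step 1. Distortion and $\ell(\Psi)$.*

Condition on $\Psi$. For each frequency $\lambda$, write
$$T^{-1/2}\sum_{t=0}^nX_te^{-it\lambda}=\sum_{s\in\mathbb Z}u_sX_s,\qquad T^{-1/2}\sum_{t=0}^nY_te^{-it\lambda}=\sum_{s\in\mathbb Z}v_sX_s,$$
and call these variables $d_X$ and $d_Y$. Here $\|u\|=\|v\|=1$ and
$$v_s=T^{-1/2}e^{-is\lambda}\sum_{k:\,0\le s+k\le n}\psi_ke^{-ik\lambda}.$$
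Let $P$ be the projection onto the coordinates outside $[0,n]$. Parseval's identity gives
$$\mathcal D=\big\langle E(|d_Y|^2-|d_X|^2)^2\big\rangle,\qquad\big\langle\|Pv\|^2\big\rangle=\ell,\qquad\big\langle\|v-\Psi(e^{-i\lambda})u\|^2\big\rangle=2\ell .$$
We have $|d_Y|^2-|d_X|^2=\operatorname{Re}[(d_Y-\Psi d_X)\overline{(d_Y+\Psi d_X)}]$. Cauchy–Schwarz and Gaussian fourth moments then give $\mathcal D\lesssim\ell$.

For the converse, let $Q_v=\operatorname{Re}(v\bar v^\top)$, define $Q_u$ likewise, and put $Q=Q_v-Q_u$. The variance formula for Gaussian quadratic forms gives
$$E(|d_Y|^2-|d_X|^2)^2\ge2\kappa^{-2}\|Q\|_{HS}^2 .$$
Both $Q_u$ and $Q_v$ are positive semidefinite of rank at most two. Suppose $T|\sin\lambda|\ge2$. Then the nonzero eigenvalues $(1\pm|\sum_su_s^2|)/2$ of $Q_u$ are at least $1/4$.

If $\|Q\|_{HS}\le1/8$, Weyl's inequality shows that $Q_v$ has two eigenvalues of at least $1/8$, so $Q_v\preceq8Q_v^2$. As $Q_uP=0$,
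$$\|Pv\|^2=\operatorname{tr}(PQ_vP)\le8\|Q_vP\|_{HS}^2\le8\|Q\|_{HS}^2 .$$
If $\|Q\|_{HS}>1/8$, then $\|Pv\|^2\le1\le64\|Q\|_{HS}^2$. The excluded frequencies have measure $O(1/T)$, so $\ell\lesssim\mathcal D+1/T$. Averaging over $\Psi$ proves the first part of (2).

*Step 2. An attack on all-pass mechanisms.*

Let $f_m=f_X-f_{X|Z}$. Filtering $\{m_t\}$ with frequency response $f_X/f_m$ gives the attacker a series $X_t+N_t$. A spectral calculation shows that $\{N_t\}$ is independent of $\{X_t\}$ and has spectral density $f_Xf_{X|Z}/f_m\lesssim\sigma^2$.

Fix $1\le K\le T$. Let $Y^{(k)}\in\mathbb R^T$ have entries $Y_{t+k}1\{0\le t+k\le n\}$, and let $\Pi$ project onto the span of the $Y^{(k)}$ with $|k|\le K$. Given $\Psi$, the full filtered series has spectral density $f_X$, and $X_t=\sum_k\psi_kY_{t+k}$. Hence
$$E\|(I-\Pi)X\|^2\le E\Big\|X-\sum_{|k|\le K}\psi_kY^{(k)}\Big\|^2\le\kappa E\Big[T\sum_{|k|>K}\psi_k^2+\sum_{|k|\le K}|k|\psi_k^2\Big]\le\frac{\kappa T^2E\ell}{K}.$$
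Since $N$ is independent of $\Pi$, the estimator $\Pi(X+N)$ has error $O(T^2E\ell/K+\sigma^2K)$.

If $E\ell\le\sigma^2$, take $K=\max\{1,\lceil T\sqrt{E\ell}/\sigma\rceil\}$ to obtain the second part of (2). Otherwise that bound is trivial. For $\eta\ge T^{-1/2}$, the two parts of (2) give $\mathcal P\lesssim\eta/\sigma$.

*Step 3. A matching filter.*

Assume $\sigma\le\sigma_0$ and $\eta\ge T^{-1/2}$. Put $K=\lceil T\min\{1,\eta/\sigma\}\rceil$ and $\tau^2=a\sigma^2/T$, with $a\le1$ a small constant. Following the cepstral form used in [10], take
$$\Psi(z)=\exp\Big\{\sum_{k=1}^K\phi_k(z^k-z^{-k})\Big\},\qquad\phi\sim N(0,\tau^2I_K).$$
Then $\Psi(e^{-i\lambda})=e^{-ig(\lambda)}$, where $g(\lambda)=2\sum_k\phi_k\sin k\lambda$. By Cauchy–Schwarz and Parseval's identity,
$$T\ell\le\sum_k|k|\psi_k^2\le\langle g^2\rangle^{1/2}\langle (g')^2\rangle^{1/2}\le K\langle g^2\rangle .$$
Hence $\mathcal D\lesssim K^2\tau^2/T\lesssim a\eta^2$, which is at most $\eta^2$ for small $a$.

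Given $(\phi,\mathcal Z)$, the release is Gaussian with mean $(\Psi(B)m_t)_{0\le t\le n}$. Its covariance is $\Gamma$ for every $\phi$, because the filter is all-pass. The derivative of the mean with respect to $\phi$ is the $T\times K$ matrix $G_\phi$ with entries $(B^k-B^{-k})\Psi(B)m_t$. It has the same law as $G_0$.

The van Trees inequality [6] bounds the Bayes error matrix of any estimator from below by the inverse of the sum of the prior information and the expected Fisher information. Conditionally on $\mathcal Z$, the error matrix for $\phi$ is therefore at least
$$(\tau^{-2}I+\mathcal F)^{-1}\succeq\tau^2I-\tau^4\mathcal F,\qquad\mathcal F=E[G_\phi^\top\Gamma^{-1}G_\phi\mid\mathcal Z].$$
Multiplying by $G_0^\top G_0$, taking traces and using Cauchy–Schwarz, we obtain
$$\operatorname{mmse}(G_0\phi\mid Y,\mathcal Z)\ge\tau^2E\|G_0\|_{HS}^2-\kappa\sigma^{-2}\tau^4E\|G_0^\top G_0\|_{HS}^2 .$$

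Here $E\|G_0\|_{HS}^2\ge2KT/\kappa$. The matrix $G_0^\top G_0$ has mean at most $2\kappa TI$, and each entry is a Gaussian quadratic form of variance $O(T)$. So $E\|G_0^\top G_0\|_{HS}^2\lesssim KT^2+K^2T\lesssim KT^2$. For small $a$ it follows that
$$\operatorname{mmse}(G_0\phi\mid Y,\mathcal Z)\ge\tau^2KT/\kappa .$$

We have $|e^{-ig}-1+ig|\le g^2/2$ and $|e^{-ig}-1|\le|g|$. Apply the first bound to the component $m$ and the second to $W$. Since $K\tau^2\le\sigma^2$,
$$E\|Y-X-G_0\phi\|^2\lesssim T\big(E\langle g^4\rangle+\sigma^2E\langle g^2\rangle\big)\lesssim\sigma^2\cdot\tau^2KT .$$
The map $V\mapsto\operatorname{mmse}(V\mid Y,\mathcal Z)^{1/2}$ is a seminorm that vanishes at $Y$. For small $\sigma_0$, the triangle inequality thus gives $\operatorname{mmse}(X\mid Y,\mathcal Z)\gtrsim\tau^2KT=a\sigma^2K$. Hence $\mathcal P\gtrsim K/T\ge\min\{1,\eta/\sigma\}$. ∎

### Proof of Corollary 4

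Let $P_H$ project palindromic polynomials onto the lags $|k|\le H$, a space of dimension $H+1$, and put $J^H=P_HJ_m$. Almost surely $J_m$ is invertible, so $\ker J^H$ has dimension $T-H-1$. The matrix $J^H(J^H)^\top$ is a compression of $J_mJ_m^\top$. By interlacing, at most $\mathcal N(\theta)$ of the $H+1$ nonzero singular values of $J^H$ are $\le\theta$.

Use (3) with $J^H$ and $P_HA$ in place of $J_m$ and $A$. The component of the error in $\ker J^H$ has mean square $(T-H-1)\sigma^2$. The orthogonal component is bounded as in (8), by $O(\sigma^2\theta T)$. Dividing by $\sigma^2T$ proves the inequality.

For attainment, let $\Pi$ project onto $\ker J^H$ and release $Y=X-\Pi W$. Then
$$P_H\big(A(X)-A(Y)\big)=P_H\big(A(W)-A(W-\Pi W)\big),$$
so $\mathcal D_H\le12\sigma^4$ by Lemma 1. Given $\mathcal Z$, the vector $\Pi W$ is independent of $Y$, and $(I-\Pi)W$ is determined by $Y$. The attacker's error is exactly $(T-H-1)\sigma^2$. ∎
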